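# The Price of an Integer Variable in Distributionally Robust Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interpretable models are often trained by mixed-integer convex programs. Distributionally robust optimization (DRO) regularizes such a program and certifies its performance, provided that the Kullback–Leibler ball around the $N$ data points has a large enough radius $r/(2N)$. To leading order, the smallest valid $r$ is $1$ per variable for continuous programs and $2\log 2$ per variable for binary programs. We show that for general integer variables it is exactly $\frac83\log2\approx1.848$ per variable, in the worst case over their ranges. We also determine the constant for every mixture of continuous and integer variables, and find a phase transition when the continuous fraction is $\frac23\log 2$. The upper bound comes from a Gaussian inequality for sets that are closed under midpoints within parity classes. For bounded losses, it holds uniformly over distributions at polynomial sample sizes.

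## 1 Introduction

Small integer coefficients make a learned model easy to read and to apply by hand. They also complicate its validation, because every fold of a cross-validation requires solving another integer program. It is therefore attractive to solve one regularized program whose optimal value already bounds the out-of-sample loss. Such a bound is useful only if the regularization is no heavier than necessary.

We consider stochastic programs of the form
$$
L^\ast:=\min_{x\in\mathcal X}L(x),\qquad L(x):=\mathbb E_{\xi\sim P^\dagger}\,l(x,\xi),\tag{1}
$$
where $x=(v,w)$ ranges over a nonempty compact set $\mathcal X\subset\mathbb R^d\times\mathbb Z^p$ and $P^\dagger$ is unknown. Let $\mathcal W$ be the finite set of feasible $w$. Two examples follow.

**Example 1.** *Integer Scorecards.* Given rulesets $h_1,\dots,h_p$, award $w_i\in\{-B,\dots,B\}$ points whenever $h_i$ fires, and compare the total with a real threshold $v$. The hinge loss is jointly convex in $(v,w)$, and a budget on $\sum_i|w_i|$ keeps the scorecard sparse. □

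**Example 2.** *Capacity Planning.* Buy $w_i$ units of resource $i$ before observing the demand $\xi$, and then meet the demand by solving a linear program. The total cost is convex and piecewise linear in $w$. □

Given independent observations $\xi_1,\dots,\xi_N$ from $P^\dagger$, the robust loss is a maximum over probability mass functions (pmfs) $P$ on the data:
$$
R(x):=\max\Big\{\sum_jP_j\,l(x,\xi_j)\ \Big|\ -\frac1N\sum_j\log(NP_j)\le\frac r{2N}\Big\},\qquad R^\ast:=\min_{x\in\mathcal X}R(x).\tag{2}
$$
Let $\hat x$ be a measurable minimizer of $R$. We call $r$ the *scaled radius*. It should be chosen so that
$$
\limsup_{N\to\infty}\mathbb P(L^\ast>R^\ast)\le\alpha .\tag{3}
$$

For continuous programs, Lam and Zhou (2017) use the quantile $r=\chi^2_{d+1,1-\alpha}$. Dash, Ghosh, Gonçalves and Squillante (2023) extend this to integer variables by a union bound over $\mathcal W$. They obtain $r=\chi^2_{D+1,\,1-\alpha/|\mathcal W|}$, where $D$ bounds the number of active continuous variables. On the box $\{-B,\dots,B\}^p$ this charges about $2\log(2B+1)$ per integer variable. The charge diverges with $B$, even though a variable with a large range resembles a continuous one.

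Duchi, Glynn and Namkoong (2021) show that one degree of freedom suffices when the optimum is unique. They also describe the limiting coverage under ties, which depends on the unknown optimal set. Data-dependent calibrations are studied by Eichhorn and Römisch (2007), Lam (2019) and Namkoong (2026). Cheng, Zheng, Molinaro and Basu (2026) compare the sample complexities of integer and continuous optimization up to constant factors, and find that they agree for Lipschitz losses on a box. To our knowledge, the following question has not been addressed. *In a convex program, exactly how many degrees of freedom does an integer variable cost?*

### 1.1 Our Contributions.

Theorem 1 in Section 2 replaces $|\mathcal W|$ by the number of parity classes that meet $\mathcal W$. Suppose that the optimal $v$ is unique for each $w$, as Dash et al. assume. Then
$$
r=\tfrac83\log\big(2^{p+1}/\alpha\big)
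$$
suffices under our assumptions, whatever the ranges of the integer variables and the number of continuous ones. The guarantee covers the true loss $L(\hat x)$ of the selected model, and hence also $L^\ast$.

Theorem 2 in Section 3 shows that this radius is optimal up to an additive $\frac43\log p+O(1)$. An integer variable therefore costs $\frac83\log2\approx1.848$ degrees of freedom. This is strictly more than either a continuous variable ($1$) or a binary one ($2\log2\approx1.386$). Theorem 2 also gives the exact leading constant for every mixture of continuous and integer variables.

Theorem 3 in Section 4 shows that the same constants are valid uniformly over distributions, including those with near ties, once $N$ exceeds a polynomial in the problem parameters. Section 5 compares the radii numerically.

**Notation.** Logarithms are natural. We write $|a|$ for the norm in a Euclidean space or in $L^2(P^\dagger)$, and $\bar a:=a/|a|$. Let $g_x:=l(x,\cdot)-L(x)\in L^2(P^\dagger)$, so that $\sigma(x):=|g_x|$ is the standard deviation of the loss. Let $S^\delta:=\{x\in\mathcal X\mid L(x)\le L^\ast+\delta\}$, $S:=S^0$ and $S_w:=\{v\mid(v,w)\in S\}$.

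## 2 Regularization by Parity Classes

We first outline the argument. As $N\to\infty$, coverage is decided by the maximum of a normalized Gaussian process on the optimal set $S$. Two optimal solutions of equal parity have an optimal midpoint, whose loss is the average of their losses. Proposition 1 turns this constraint into a bound on an exponential moment of the maximum, and Theorem 1 follows.

**Assumption 1.** If $x=(v,w)$ and $x'=(v',w')$ lie in $\mathcal X$ and $w\equiv w'\pmod 2$, then $(x+x')/2\in\mathcal X$ and
$$
l\big(\tfrac{x+x'}2,\xi\big)\le\tfrac12\big(l(x,\xi)+l(x',\xi)\big)\quad\text{for all }\xi.
$$

Assumption 1 holds whenever $\mathcal X$ is the set of mixed-integer points of a convex set on which the loss is convex. For binary $w$ it asks only for convexity in $v$. Some convexity in $w$ is needed to improve on the union bound, since otherwise all $|\mathcal W|$ configurations could be tied and have independent losses. Let
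$$
m:=|\mathcal W\bmod 2|\le2^p .
$$

**Assumption 2.** (A) Each $l(\cdot,\xi)$ is $M(\xi)$-Lipschitz on $\mathcal X$, with $\mathbb EM(\xi)^2<\infty$ and $\mathbb E\,l(x_0,\xi)^2<\infty$ for some $x_0\in\mathcal X$. (B) We have $\sigma(x)>0$ for every $x\in S$.

We use the following known expansion.

**Lemma 1** (Duchi, Glynn and Namkoong, 2021, Section 2.2). *Let Assumption 2(A) hold and fix $r>0$. Let $\hat L$ and $\hat\sigma$ be the sample mean and sample standard deviation of the loss. Then*
$$
\sqrt N\,\sup_{x\in\mathcal X}\big|R(x)-\hat L(x)-\sqrt{r/N}\,\hat\sigma(x)\big|\to0\quad\text{in probability.}
$$

Combine this with the central limit theorem for Lipschitz processes (Jain and Marcus, 1975) and the uniform law of large numbers for $\hat\sigma$. We obtain
$$
\sqrt N\,(R-L)\ \Rightarrow\ H:=\sqrt r\,\sigma-\mathbb G\quad\text{in }C(\mathcal X),\tag{4}
$$
where $\mathbb G$ is a continuous centered Gaussian process with covariance $\langle g_x,g_{x'}\rangle$.

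The next proposition is our main tool. Pairing lattice points of equal parity is the classical device behind the integer Helly theorem of Doignon (1973), Bell (1977) and Scarf (1977). That theorem has been applied to sampled constraints by De Loera et al. (2015). Here we use parity to pack sets in Gaussian space. For nonzero vectors $a,b$, define
$$
\Delta(a,b):=\frac{(|a|+|b|-|a+b|)^2}{2(|a|+|b|)},
$$
which is positive whenever $\bar a\ne\bar b$.

**Proposition 1.** *Let $\{A_w\}$ be a finite family of nonempty compact convex subsets of $\mathbb R^q\setminus\{0\}$, each of dimension at most $k$. Partition the indices into at most $m$ classes, and put*
$$
A:=\bigcup_wA_w,\qquad T(y):=\max_{a\in A}\langle y,\bar a\rangle .
$$
*Call $(a,b)$ a linked pair if $\bar a\neq\bar b$, and $a\in A_w$ and $b\in A_{w'}$ for distinct indices $w,w'$ of one class. Let $\Omega\subseteq\{T>0\}$ be a Borel set such that*
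$$
\langle y,a+b\rangle<T(y)\big(|a+b|+\Delta(a,b)\big)\quad\text{for all }y\in\Omega\text{ and all linked }(a,b).\tag{5}
$$
*Then, for a standard Gaussian vector $G$ and every $0<s\le3/4$,*
$$
\mathbb E\big[e^{sT(G)^2/2}\,\mathbb I\{G\in\Omega\}\big]\le m\,(1-s)^{-(k+1)/2}.\tag{6}
$$
*If $A$ contains the midpoint of every linked pair, then (6) holds with $\Omega=\{T>0\}$.*

For a single set $A_w$, inequality (6) follows from the classical chi-bar-squared law (Shapiro, 1988). The point of the proposition is that a whole class, however many sets it contains, obeys the bound for one set.

**Proof of Proposition 1.** The last assertion follows from the first, because $(a+b)/2\in A$ gives $\langle y,a+b\rangle\le T(y)|a+b|$.

Let $\Pi_w$ be the projection onto the closed convex cone $\{ta\mid t\ge0,\ a\in A_w\}$. This cone spans at most $k+1$ dimensions. Partition $\Omega$ into Borel sets $\Omega_w$ according to the first index $w$ for which $A_w$ contains a maximizer in the definition of $T(y)$. If $y\in\Omega_w$ and $a\in A_w$ is such a maximizer, then $\Pi_wy=T(y)\bar a$. Set
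$$
\tau:=1-\sqrt{1-s}\le\tfrac12,\qquad\Phi_w(y):=y-\tau\,\Pi_wy .
$$

We first bound the Gaussian measure of $\Phi_w(\Omega_w)$ from below. Since $\Pi_w$ is $1$-Lipschitz, $\Phi_w$ is Lipschitz and injective. The derivative of $\Pi_w$ exists almost everywhere, and has norm at most $1$ and rank at most $k+1$. Hence
$$
|\det D\Phi_w|\ge(1-\tau)^{k+1}=(1-s)^{(k+1)/2}.
$$
On $\Omega_w$ we also have $|\Phi_w(y)|^2=|y|^2-(2\tau-\tau^2)T(y)^2=|y|^2-sT(y)^2$. The change of variables formula therefore gives
$$
\mathbb P\big(G\in\Phi_w(\Omega_w)\big)\ge(1-s)^{(k+1)/2}\;\mathbb E\big[e^{sT(G)^2/2}\,\mathbb I\{G\in\Omega_w\}\big].\tag{7}
$$

We next show that the images $\Phi_w(\Omega_w)$ are disjoint within each class. Suppose that $w\ne w'$ share a class and that $z=\Phi_w(y)=\Phi_{w'}(y')$ with $y\in\Omega_w$ and $y'\in\Omega_{w'}$. Write $t=T(y)$ and $t'=T(y')$, with maximizers $a\in A_w$ and $b\in A_{w'}$. Then
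$$
y=z+\tau t\,\bar a,\qquad y'=z+\tau t'\,\bar b,\qquad\langle z,\bar a\rangle=(1-\tau)t,\qquad\langle z,\bar b\rangle=(1-\tau)t'.
$$
If $\bar a=\bar b$, then $t=t'$ and $y=y'$, which is impossible. So $(a,b)$ is linked. With $c:=\langle\bar a,\bar b\rangle$, the last display yields
$$
\frac{\langle y,\bar b\rangle}t+\frac{\langle y',\bar a\rangle}{t'}=(1-\tau)\Big(\frac{t'}t+\frac t{t'}\Big)+2\tau c\ \ge\ 2-2\tau(1-c)\ \ge\ 1+c.\tag{8}
$$
On the other hand, $|a+b|^2=(|a|+|b|)^2-2|a||b|(1-c)$, and so
$$
|a+b|+\Delta(a,b)=\frac{(|a|+|b|)^2+|a+b|^2}{2(|a|+|b|)}=|a|+|b|-\frac{|a||b|(1-c)}{|a|+|b|}.
$$
Apply (5) at $y$, where $\langle y,a\rangle=t|a|$, and at $y'$, where $\langle y',b\rangle=t'|b|$. This gives
$$
\frac{\langle y,\bar b\rangle}t<1-\frac{|a|(1-c)}{|a|+|b|},\qquad\frac{\langle y',\bar a\rangle}{t'}<1-\frac{|b|(1-c)}{|a|+|b|}.
$$
The two right sides add up to $1+c$, which contradicts (8).

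The left sides of (7) thus sum to at most $1$ over each class. Summing over the classes proves (6). □

The radius that Proposition 1 leads to is
$$
r_0(m,k,\alpha):=\min_{0<s\le3/4}\frac{2\log(m/\alpha)-(k+1)\log(1-s)}s\ \le\ \frac83\log\frac{2^{k+1}m}\alpha,\tag{9}
$$
where the inequality comes from $s=3/4$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that every nonempty $S_w$ has dimension at most $k$. Choose $\alpha\in(0,1)$ and $r\ge r_0(m,k,\alpha)$. Then*
$$
\limsup_{N\to\infty}\mathbb P\big(L(\hat x)>R^\ast\big)\le\alpha .
$$
*In particular, (3) holds.*

One may always take $k=d$. If the optimal $v$ is unique for each $w$, one may take $k=0$.

**Proof of Theorem 1.** By (4), $R\to L$ uniformly in probability, so $\mathbb P(\hat x\in S^\delta)\to1$ for each $\delta>0$. The portmanteau theorem then gives
$$
\limsup_{N\to\infty}\mathbb P\big(L(\hat x)>R^\ast\big)\le\mathbb P\big(\min\nolimits_{S^\delta}H\le0\big).
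$$
As $\delta\downarrow0$, compactness and continuity show that the right side decreases to $\mathbb P(\max_S\mathbb G/\sigma\ge\sqrt r)$.

Let $x,x'\in S$ have integer parts of equal parity, and let $x^\circ$ be their midpoint. By Assumption 1, $x^\circ$ is feasible and the random variable $\frac12(l(x,\xi)+l(x',\xi))-l(x^\circ,\xi)$ is nonnegative. Its mean is $L^\ast-L(x^\circ)\le0$, so it vanishes almost surely. Thus
$$
x^\circ\in S\qquad\text{and}\qquad g_{x^\circ}=\tfrac12(g_x+g_{x'}).\tag{10}
$$

Taking equal integer parts in (10) shows that the compact set $S_w$ is convex and that the continuous map $v\mapsto g_{(v,w)}$ is affine on it. The nonempty sets $A_w:=\{g_{(v,w)}\mid v\in S_w\}$ are therefore compact and convex, with dimension at most $k$. They avoid $0$ by Assumption 2(B), and they span a finite-dimensional space. For a standard Gaussian vector $G$ in that space, $T(G)$ has the same law as $\max_S\mathbb G/\sigma$.

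Group the indices by parity. By (10), $A$ contains the midpoint of every linked pair. Proposition 1 and Markov's inequality give
$$
\mathbb P\big(T(G)\ge\sqrt r\big)\le m(1-s)^{-(k+1)/2}e^{-sr/2}.
$$
At the minimizing $s$ in (9), this is at most $\alpha$. □

## 3 The Least Favorable Programs

We now show that (9) is sharp. The extremal programs use their integer variables in two ways. Some act as binary switches that select one of many unrelated linear models. The others have a large range and imitate continuous coefficients within the selected model. Placing unrelated instances at the vertices of a cube is a standard device in oracle lower bounds for integer optimization; see Basu (2021).

Throughout this section, $n:=p+k$.

**Proposition 2.** *Let $i$ be an integer with $\max(k,1)\le i\le n$, and let $r>0$ satisfy*
$$
\mathbb P(\chi^2_i\le r)^{2^{n-i}}<1-\alpha.\tag{11}
$$
*Then some program with $k$ continuous variables, $p$ integer variables, box constraints and a jointly convex piecewise-linear loss satisfies Assumptions 1 and 2 and has*
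$$
\liminf_{N\to\infty}\mathbb P(L^\ast>R^\ast)>\alpha.
$$

**Proof of Proposition 2.** For a positive integer $B$, take variables
$$
u\in[-B,B]^k\times\{-B,\dots,B\}^{i-k},\qquad z\in\{0,1\}^{n-i}.
$$
Let $\xi=(\xi_b)_{b\in\{0,1\}^{n-i}}$ consist of independent uniform vectors in $\{-1,1\}^{1+i}$. Let $h_b(z)$ be the affine function that equals the Hamming distance from $b$ at binary $z$. The loss
$$
l(u,z,\xi):=\max_b\big\{\langle\xi_b,(1,u)\rangle-2(1+iB)\,h_b(z)\big\}
$$
is jointly convex. Since $|\langle\xi_b,(1,u)\rangle|\le1+iB$, it equals $\langle\xi_z,(1,u)\rangle$ at every feasible point. Hence $L\equiv0$ and $\sigma=|(1,u)|\ge1$ on $\mathcal X$, and both assumptions hold.

In this program $\mathbb G(u,z)=\langle G_z,(1,u)\rangle$ for independent standard Gaussian vectors $G_z$. By (4),
$$
\liminf_{N\to\infty}\mathbb P(R^\ast<0)\ge\mathbb P(T_B>\sqrt r),\qquad T_B:=\max_{u,z}\frac{\langle G_z,(1,u)\rangle}{|(1,u)|}.
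$$
As $B\uparrow\infty$, the directions of the vectors $(1,u)$ approximate every unit vector whose first coordinate is zero. So $T_B$ increases to a limit whose square is at least the maximum of $2^{n-i}$ independent $\chi^2_i$ variables. By (11), $\mathbb P(T_B>\sqrt r)>\alpha$ for large $B$. □

Define $r^\ast(p,k,\alpha)$ as the infimum of the scaled radii for which (3) holds in every program that satisfies Assumptions 1 and 2, has $p$ integer variables, and has $\dim S_w\le k$ for all $w$.

Let $\theta_0:=\frac23\log2\approx0.462$. For $\theta\in[\theta_0,1]$, let $t_\theta\ge1$ be the solution of
$$
\theta\,(t-1-\log t)=2(1-\theta)\log2.\tag{12}
$$
It decreases from $t_{\theta_0}=4$ to $t_1=1$.

**Theorem 2.**

*(i) Let $\alpha\le1/2$, and suppose that $i_0:=\big\lfloor\frac23\log\frac{2^n}{16\alpha\sqrt n}\big\rfloor$ satisfies $\max(k,2)\le i_0\le n$. Then*
$$
-\frac43\log n-12\ \le\ r^\ast(p,k,\alpha)-\frac83\log\frac{2^n}\alpha\ \le\ 2 .
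$$
*For fixed $\alpha$, the condition on $i_0$ holds whenever $k\le0.46\,n$ and $n$ is large.*

*(ii) Fix $\alpha\in(0,1)$, and let $n\to\infty$ with $k/n\to\theta\in[0,1]$. Then*
$$
\frac{r^\ast(p,k,\alpha)}n\ \longrightarrow\ \begin{cases}\frac83\log2,&\theta\le\theta_0,\\[2pt]\theta\,t_\theta,&\theta\ge\theta_0.\end{cases}
$$

**Proof of Theorem 2.** Theorem 1 gives $r^\ast\le r_0(2^p,k,\alpha)$. By (9), this proves the upper bound in (i). In the setting of (ii), it gives
$$
\limsup\frac{r^\ast}n\le\frac{2(1-\theta)\log2-\theta\log(1-s)}s\qquad\text{for every }0<s\le\tfrac34.
$$
Take $s=3/4$ if $\theta\le\theta_0$. Take $s=1-1/t_\theta$ and use (12) if $\theta_0<\theta<1$. Let $s\downarrow0$ if $\theta=1$. These choices prove the upper bound in (ii).

For the lower bounds, note that $R^\ast$ is nondecreasing in $r$. By Proposition 2, every $r$ satisfying (11) is therefore at most $r^\ast$. For $i\ge2$, Stirling's formula gives $\Gamma(i/2)\le4\,i^{-1/2}(i/2e)^{i/2}$. Hence, for $t>0$,
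$$
\mathbb P(\chi_i^2>ti)=\int_{ti/2}^\infty\frac{u^{i/2-1}e^{-u}}{\Gamma(i/2)}\,du\ \ge\ \frac{(ti/2)^{i/2-1}e^{-ti/2}}{\Gamma(i/2)}\ \ge\ \frac{e^{-i(t-1-\log t)/2}}{2t\sqrt i}.\tag{13}
$$
Also, the left side of (11) is at most $\exp\big(-2^{n-i}\,\mathbb P(\chi^2_i>r)\big)$.

For (i), take $i=i_0$ and $r=4i$. By (13),
$$
2^{n-i}\,\mathbb P(\chi^2_i>4i)\ge\frac{2^ne^{-3i/2}}{8\sqrt i}\ge2\alpha .
$$
Since $e^{-2\alpha}<1-\alpha$, condition (11) holds. Thus $r^\ast\ge4i_0$, and the claim follows from $\frac83\log16+4<12$.

For (ii), take $i=\max(k,\lceil\theta_0n\rceil)$, so that $i/n\to\vartheta:=\max(\theta,\theta_0)$. Suppose first that $\vartheta<1$, and fix $t\in(1,t_\vartheta)$. By (12) and (13), $2^{n-i}\,\mathbb P(\chi^2_i>ti)\to\infty$, so (11) holds with $r=ti$ for large $n$. If $\vartheta=1$, then (11) holds with $r=ti$ for every fixed $t<1$ and large $n$, because $\mathbb P(\chi^2_i\le ti)\to0$. In both cases $\liminf r^\ast/n\ge\vartheta\,t_\vartheta$. Finally, $\theta_0t_{\theta_0}=\frac83\log2$. □

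Below the threshold $\theta_0$, the least favorable program uses about $46.2\%$ of its variables as coefficients and the rest as switches. It does not matter whether the coefficients are continuous or integer, which explains why the limit is constant there.

Above the threshold, every integer variable is used as a switch, and general integers cost no more than binary ones. Parity gives no saving for purely binary programs, where $m=|\mathcal W|$, and the union bound of Dash et al. remains the appropriate tool for them.

## 4 A Uniform Finite-Sample Guarantee

Theorem 1 fixes the program before $N$ grows, so it sees only exact ties. It also leaves open the possibility that $N$ must be exponential in $p$. The next result addresses both points.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let Assumption 1 hold, let the loss take values in $[0,1]$, and let $B\ge2$ be such that*

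- *$|x|\le B$ on $\mathcal X$, and each $l(\cdot,\xi)$ is $B$-Lipschitz;*
- *$\sigma(x)\ge1/B$ on $S^{1/B}$.*

*If $r=r_0(m,d,\alpha/2)+1$ and $N\ge\big(B(p+d)/\alpha\big)^C$, then*
$$
\mathbb P\big(L(\hat x)>R^\ast\big)\le\alpha.
$$

The proof is given in Appendix A. Near-optimal solutions satisfy (10) only approximately, and the slack $\Delta$ in (5) absorbs the error. The resulting exponent $C$ is large, and we have not tried to reduce it.

For fixed $\alpha$, the radius in Theorem 3 has the leading constant of Theorem 2 with $k=d$. This constant cannot be lowered, because the programs of Proposition 2 meet the hypotheses of Theorem 3, for some $B$, after an affine rescaling of the loss.

Nor does it help to assume that the optimum is unique. Fix any $N$ at which one of those programs has $\mathbb P(L^\ast>R^\ast)>\alpha$. Adding $\epsilon|x|^2$ to the loss makes the optimum unique, and the strict inequality persists for small $\epsilon>0$.

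## 5 Numerical Comparison

Table 1 evaluates the formulas for a pure integer program on $\{-B,\dots,B\}^{20}$ with $\alpha=0.05$. The lower bound uses $i=10$ in Proposition 2, together with $\mathbb P(\chi^2_{10}>37)\approx5.66\times10^{-5}$.

**Table 1:** Scaled Radii for Twenty Integer Variables.

| Calibration | $r$ |
|---|---|
| Continuous formula $\chi^2_{21,0.95}$ | 32.7 |
| Lower bound of Proposition 2, large $B$ | 37.0 |
| **Theorem 1, every $B$** | **46.8** |
| Union bound, $B=1$ | 45.6 |
| Union bound, $B=10$ | 122.5 |
| Union bound, $B=100$ | 212.3 |

Treating the integer variables as continuous already fails to guarantee coverage at this size. By Lemma 1, the margin that DRO adds to the training loss is asymptotically proportional to $\sqrt r$. Relative to the union bound, Theorem 1 shrinks this margin by a factor of $1.6$ at $B=10$ and $2.1$ at $B=100$.

## Appendix A: Proof of the Finite-Sample Guarantee

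We use the following Gaussian approximation.

**Lemma 2** (Chernozhukov, Chetverikov and Kato, 2017, Proposition 2.1 and Remark 2.1). *Let $Y_1,\dots,Y_N$ be i.i.d. centered vectors in $\mathbb R^J$, with $N\ge4$ and $J\ge3$. Suppose that their coordinates have unit variance and are bounded in absolute value by $B$. Let $Y'$ be a centered Gaussian vector with the same covariance. Then, for every hyperrectangle $\mathcal R$,*
$$
\Big|\mathbb P\Big(N^{-1/2}\sum_jY_j\in\mathcal R\Big)-\mathbb P(Y'\in\mathcal R)\Big|\le K\Big(\frac{B^2\log^7(JN)}N\Big)^{1/6},
$$
*where $K$ is an absolute constant.*

**Proof of Theorem 3.** Put $Q:=B(p+d)/\alpha$. Write $\tilde O(t)$ for a quantity of magnitude at most $(Q\log N)^ct$, where $c$ is an absolute constant. Finitely many terms $\tilde O(N^{-\epsilon})$ with absolute $\epsilon>0$ occur below. By taking $C$ large, we can make all of them smaller than any fixed negative power of $Q$. Note from (9) that $2\le r=\tilde O(1)$.

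*Step 1: Reduction to a Gaussian maximum.* Every subset of $\mathcal X$ contains a $1/N$-net with at most $(1+2BN)^{p+d}$ points. Apply Hoeffding's inequality to $l$ and $l^2$ on such a net of $\mathcal X$, and use Lipschitz continuity. Outside an event of probability $1/N$,
$$
\sup_{\mathcal X}|\hat L-L|+\sup_{\mathcal X}|\hat\sigma^2-\sigma^2|=\tilde O(N^{-1/2}).\tag{14}
$$
Pinsker's inequality gives $0\le R-\hat L\le\sqrt{r/(4N)}$. So (14) implies $\hat x\in S^\delta$ for a deterministic $\delta=\tilde O(N^{-1/2})$ with $\delta\le1/B$.

Assume (14) and let $x\in S^\delta$. Set
$$
z_j:=\frac{l(x,\xi_j)-\hat L(x)}{\hat\sigma(x)},\qquad\eta:=\sqrt{\frac{r-1/4}N},\qquad P_j:=\frac{1+\eta z_j}N .
$$
Then $|z_j|\le2B$ and $|\eta z_j|\le1/2$, so $P$ is a pmf. Since $-\log(1+t)\le-t+t^2/2+|t|^3$ for $|t|\le1/2$, its divergence is at most $\eta^2/2+2B\eta^3\le r/(2N)$. Hence $R(x)\ge\hat L(x)+\eta\,\hat\sigma(x)$.

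Let $Z:=\sqrt N(L-\hat L)/\sigma$ on $S^\delta$. Under (14), the event $L(\hat x)>R^\ast$ therefore implies
$$
Z(\hat x)>\sqrt{r-1/4}-\tilde O(N^{-1/2}).
$$
The function $Z$ is $\tilde O(\sqrt N)$-Lipschitz. So the same event implies $\max_{\mathcal N}Z>\sqrt{r-1/2}$, where $\mathcal N$ is a fixed $1/N$-net of $S^\delta$ of the size above. Apply Lemma 2 to the coordinates $-\bar g_x(\xi_j)$ for $x\in\mathcal N$, repeating coordinates if $|\mathcal N|<3$. This gives
$$
\mathbb P\big(L(\hat x)>R^\ast\big)\le\mathbb P\Big(\max_{x\in\mathcal N}\langle G,\bar g_x\rangle>\sqrt{r-1/2}\Big)+\tilde O(N^{-1/6}),\tag{15}
$$
where $G$ is standard Gaussian in any finite-dimensional Hilbert space containing these $g_x$.

*Step 2: Affine approximation.* By Assumption 1 and continuity, each $V_w:=\{v\mid(v,w)\in S^\delta\}$ is compact and convex, and the loss is convex on it.

Let $x^\circ=\sum_i\mu_ix_i$ be either a convex combination of points of $S^\delta$ with the same integer part, or the midpoint of two points of $S^\delta$ with integer parts of equal parity. Then $x^\circ\in S^\delta$. The random variable $\sum_i\mu_il(x_i,\xi)-l(x^\circ,\xi)$ lies in $[0,1]$ and has mean at most $\delta$, so its variance is at most $\delta$. That is,
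$$
\Big|\sum_i\mu_ig_{x_i}-g_{x^\circ}\Big|\le\sqrt\delta.\tag{16}
$$

In each nonempty $V_w$, choose a simplex of maximal volume relative to the affine hull of $V_w$, with vertices $v_i$. The barycentric coordinates $\lambda_i=\lambda_i(v)$ of any $v\in V_w$ satisfy $|\lambda_i|\le1$, since otherwise replacing $v_i$ by $v$ would increase the volume. Define
$$
f(v,w):=\sum_i\lambda_i(v)\,g_{(v_i,w)},
$$
which is affine in $v$. Divide the identity $v+\sum_i\lambda_i^-v_i=\sum_i\lambda_i^+v_i$ by $\sum_i\lambda_i^+\le d+1$. The two sides become convex combinations representing the same point. Applying (16) to both yields
$$
|f(x)-g_x|\le2(d+1)\sqrt\delta=\tilde O(N^{-1/4})\qquad\text{for }x\in S^\delta.\tag{17}
$$

*Step 3: Separating the integer configurations.* Set $\zeta:=N^{-1/20}$ and
$$
a(x):=\big(f(x),\ \zeta w,\ \zeta\big)\in L^2(P^\dagger)\oplus\mathbb R^p\oplus\mathbb R,\qquad A_w:=\{a(v,w)\mid v\in V_w\}.
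$$
Identify $g_x$ with $(g_x,0,0)$. Then $|a(x)-g_x|=\tilde O(\zeta)$. Since $1/B\le\sigma\le1/2$ on $S^\delta$, we have $1/(2B)\le|a(x)|\le1$. Each nonempty $A_w$ is thus a compact convex set of dimension at most $d$ that avoids $0$.

Let $a\in A_w$ and $b\in A_{w'}$ with $w_i\ne w'_i$ for some $i$. The linear functional $(f,u,t)\mapsto u_i-w_it$ has norm at most $2B$. It vanishes at $\bar a$ and has magnitude at least $\zeta$ at $\bar b$. Therefore $|\bar a-\bar b|\ge\zeta/(2B)$, and
$$
|a|+|b|-|a+b|=\frac{|a||b|\,|\bar a-\bar b|^2}{|a|+|b|+|a+b|}\ge\frac{\zeta^2}{64B^4}.
$$
It follows that
$$
\Delta(a,b)\ge2^{-14}B^{-8}N^{-1/5}.\tag{18}
$$

*Step 4: Applying Proposition 1.* Work in the finite-dimensional span of the sets $A_w$ and the vectors $g_x$ with $x\in\mathcal N$, and group the indices $w$ by parity.

Consider the subspaces spanned by at most three of the sets $A_w$ and one of these $g_x$. Each has dimension at most $3d+4$, and the logarithm of their number is $\tilde O(1)$. Let $\Omega_0$ be the set of $y$ whose projections onto all of these subspaces have norm at most $\Lambda$. By the Gaussian tail bound and a union bound, some $\Lambda=\tilde O(1)$ gives $\mathbb P(G\notin\Omega_0)\le1/N$.

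For $y\in\Omega_0$ and $x\in\mathcal N$, we have $\langle y,\bar g_x-\overline{a(x)}\rangle=\tilde O(\zeta)$. So if $G\in\Omega_0$, the Gaussian event in (15) implies that $G$ lies in
$$
\Omega:=\Omega_0\cap\{T\ge\sqrt{r-1}\}.
$$

It remains to verify (5) on $\Omega$, where $T\ge1$. Let $a=a(x)$ and $b=a(x')$ be a linked pair, and let $x^\circ=(x+x')/2$. The last two components of $a(\cdot)$ are affine, so (16) and (17) show that $e:=a+b-2a(x^\circ)$ has norm $\tilde O(N^{-1/4})$. The vector $e$ lies in the span of three of the sets $A_w$. Hence, for $y\in\Omega$,
$$
\langle y,a+b\rangle\le2T(y)\,|a(x^\circ)|+\Lambda|e|\le T(y)\big(|a+b|+(1+\Lambda)|e|\big).
$$
By (18), $(1+\Lambda)|e|=\tilde O(N^{-1/4})<\Delta(a,b)$, which proves (5).

Since $r-1=r_0(m,d,\alpha/2)$, Proposition 1 and Markov's inequality give $\mathbb P(G\in\Omega)\le\alpha/2$. Substituting in (15), we conclude that
$$
\mathbb P\big(L(\hat x)>R^\ast\big)\le\alpha/2+\tilde O(N^{-1/6})\le\alpha.\qquad\square
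$$

## References

- Basu, A. (2021). Complexity of optimizing over the integers. arXiv:2110.06172.
- Bell, D. E. (1977). A theorem concerning the integer lattice. *Studies in Applied Mathematics* 56.
- Cheng, H., Zheng, Y., Molinaro, M. and Basu, A. (2026). Sample complexity of stochastic optimization with integer variables. arXiv:2605.07239.
- Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. *Annals of Probability* 45. arXiv:1412.3661.
- Dash, S., Ghosh, S., Gonçalves, J. and Squillante, M. S. (2023). Distributionally robust regularization of sparse integer programming trained learning models. arXiv:2311.01994.
- De Loera, J. A., La Haye, R. N., Oliveros, D. and Roldán-Pensado, E. (2015). Beyond chance-constrained convex mixed-integer optimization: A generalized Calafiore–Campi algorithm and the notion of $S$-optimization. arXiv:1504.00076.
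- Doignon, J.-P. (1973). Convexity in cristallographical lattices. *Journal of Geometry* 3.
- Duchi, J. C., Glynn, P. W. and Namkoong, H. (2021). Statistics of robust optimization: A generalized empirical likelihood approach. *Mathematics of Operations Research* 46. arXiv:1610.03425.
- Eichhorn, A. and Römisch, W. (2007). Stochastic integer programming: Limit theorems and confidence intervals. *Mathematics of Operations Research* 32.
- Jain, N. C. and Marcus, M. B. (1975). Central limit theorems for $C(S)$-valued random variables. *Journal of Functional Analysis* 19.
- Lam, H. (2019). Recovering best statistical guarantees via the empirical divergence-based distributionally robust optimization. *Operations Research* 67.
- Lam, H. and Zhou, E. (2017). The empirical likelihood approach to quantifying uncertainty in sample average approximation. *Operations Research Letters* 45.
- Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.
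- Scarf, H. E. (1977). An observation on the structure of production sets with indivisibilities. *Proceedings of the National Academy of Sciences* 74.
- Shapiro, A. (1988). Towards a unified theory of inequality constrained testing in multivariate analysis. *International Statistical Review* 56.
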